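Claude

*Autonomous unpublished manuscript*

Research Article

# The Exact Step-Size Limit in the Split Common Fixed Point Problem for ϱ-Strictly Pseudononspreading Mappings

**Abstract.** Consider a solvable split common fixed point problem in real Hilbert spaces, where $U$ and $V$ are $\varrho_1$- and $\varrho_2$-strictly pseudononspreading and $\gamma\|A\|^2\le g\le 1$. We determine when evaluations of $T=U(I+\gamma A^*(V-I)A)$ alone produce a small residual at a cost independent of the dimension. This is possible exactly when $g<g_*$, for an explicit $g_*$. Below $g_*$ we construct a strongly convergent viscosity algorithm, which enlarges the known range $g<(1-\varrho_1)(1-\varrho_2)$ whenever $\varrho_1>0$. Above $g_*$, even randomized methods need exponentially many evaluations of $T$ in $\mathbb R^d$ in the worst case. In particular, a convergence theorem of Cao that allows every $g<1$ is false.

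## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is bounded and linear. The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under $A$ lies in another. In 2002, Byrne [2] solved it by the CQ algorithm. In 2009, Censor and Segal [3] replaced the two projections by mappings $U:H_1\to H_1$ and $V:H_2\to H_2$. They sought a point of
$$\Gamma=\{x\in H_1: Ux=x,\ VAx=Ax\}\tag{1}$$
by iterating
$$T=U\bigl(I+\gamma A^*(V-I)A\bigr),\qquad \gamma>0.\tag{2}$$
In 2010, Moudafi [4] treated demicontractive mappings by relaxing $U$ inside (2).

In 2013, Cao [5] left $U$ unrelaxed and took $U,V$ to be $\varrho_1$- and $\varrho_2$-strictly pseudononspreading. The scheme analysed in [5, Section 3] is the following.

**Algorithm 1.** *Initialization:* choose $x_0\in H_1$.

*Iterative step:* put
$$x_{n+1}=\alpha_n\sigma f(x_n)+(I-\mu\alpha_nB)\bigl((1-\omega_n)x_n+\omega_nTx_n\bigr).\tag{3}$$
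Here $f$ is a $\beta$-contraction, $B$ is Lipschitzian and $\eta$-strongly monotone, and $\mu,\sigma>0$.

Theorem 14 of [5] asserts strong convergence for every $\gamma\|A\|^2<1$, provided in particular that $\varrho_i<\omega_n<1/2$.

In 2023, Cegielski [6] studied products of demicontractions. Two numbers arise from his work:
$$g_0=(1-\varrho_1)(1-\varrho_2),\qquad g_1=\frac{1-\varrho_2}{1+\varrho_1}.\tag{4}$$
If $\gamma\|A\|^2<g_0$, then $T$ is demicontractive and its suitably relaxed iterates converge weakly [6, Theorem 3.8 and Section 4]. Cegielski, Reich, and Zalas [7] obtained norm and linear convergence in the same range under regularity assumptions. To our knowledge, this is the widest range established for the present class. The number $g_1$ corresponds to the condition in [6, Theorem 3.6(iii),(v)] that excludes fixed points of the product outside $\Gamma$.

Algorithm 1 sees the problem only through $T$. We ask how large $\gamma\|A\|^2$ may be for *any* method with this property. The answer is
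$$g_*=\frac{2-\varrho_2}{\,1+\varrho_1+\dfrac{1}{(1-\varrho_1)(1-\varrho_2)}\,}.\tag{5}$$
This is the harmonic mean of $g_0$ and $g_1$ with weights $1$ and $1-\varrho_2$. Hence $g_0\le g_*\le g_1$, with strict inequalities when $\varrho_1>0$. For $\varrho_1=\varrho_2=1/4$ the three numbers are $9/16$, $63/109$, and $3/5$.

The whole range below $g_*$ is reached by the following nested averages.

**Algorithm 2.** *Initialization:* fix $0=\tau_0<\dots<\tau_J$, numbers $t_j,\theta>0$, and positive integers $N_j$. Put $X_0=I$ and $h_0=I-T$. Given $X_j,h_j$ and $y\in H_1$, let $y_0=y$ and
$$y_{k+1}=y_k-t_{j+1}\bigl(X_jy_k+\tau_{j+1}h_jy_k-y\bigr).\tag{6}$$
Define $X_{j+1}y$ and $h_{j+1}y$ as the arithmetic means of $X_jy_k$ and $h_jy_k$ over $0\le k<N_{j+1}$. Put $\widetilde T=I-\theta h_J$.

*Iterative step:* apply (3) with $\widetilde T$ in place of $T$.

One step uses $N_1\cdots N_J$ evaluations of $T$. We make no attempt to keep this constant small.

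For solvable problems with $\gamma\|A\|^2\le g\le1$, we prove the following.

- If $g<g_*$, Algorithm 2 converges strongly in every Hilbert space, under the usual control conditions (Theorem 10).
- If $g\ge g_*$, no deterministic method based on $T$ has a dimension-free residual bound. If $g>g_*$, the worst-case cost in $\mathbb R^d$ is exponential in $d$, even with randomization (Theorem 12).
- The mapping $T$ determines $\Gamma$ for all such problems exactly when $g<g_1$ (Proposition 15).

Thus, for $g_*<g<g_1$, the fixed points of $T$ are precisely the solutions, yet they cannot be found efficiently from $T$. The lower bounds do not concern methods that change $\gamma$ or evaluate $U$ and $V$ separately.

Several ingredients have antecedents. The form $P+Q$ below is that of [6]. Averages of iterates were used for nonspreading-type mappings in [8, 9]. Resolvents with a large parameter, and their approximation by an inner loop, appear for cohypomonotone problems in [10, 11]. We move that parameter in small steps, as one moves poles in the proof of Runge's theorem. The lower bounds use the resisting-oracle principle [12] and Minty's approach to extension theorems [13].

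## 2. Preliminaries

This section fixes the class of problems and collects the inequalities needed later.

**Definition 3** (see [9]). Let $X$ be a subset of a Hilbert space $H$ and let $0\le\varrho<1$. A mapping $W:X\to H$ is *$\varrho$-strictly pseudononspreading* if, with $F=I-W$,
$$\|Wx-Wy\|^2\le\|x-y\|^2+\varrho\|Fx-Fy\|^2+2\langle Fx,Fy\rangle$$
for all $x,y\in X$. Equivalently,
$$2\langle x-y,Fx-Fy\rangle-(1-\varrho)\|Fx-Fy\|^2+2\langle Fx,Fy\rangle\ge0.\tag{7}$$
The case $\varrho=0$ gives the nonspreading mappings. No continuity is assumed.

**Definition 4.** Fix $\varrho_1,\varrho_2\in[0,1)$ and $g\in(0,1]$. A problem is *admissible* if $U,V$ are $\varrho_1$- and $\varrho_2$-strictly pseudononspreading, $\Gamma\ne\emptyset$, and $\gamma\|A\|^2\le g$.

A *$T$-method* chooses queries $x_1,x_2,\dots$, each as an arbitrary function of the earlier answers $Tx_k$, and of random bits if it is randomized. It may know $A,\gamma,\varrho_1,\varrho_2$, and its output counts as a query. It is a *span method* if every query lies in the span of the earlier answers and finitely many vectors fixed in advance.

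Unless stated otherwise, $c,C$ denote positive constants that depend only on $\varrho_1,\varrho_2,g$ and may change from line to line.

**Lemma 5** (see [14]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_n\delta_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$, and $\limsup\delta_n\le0$. Then $a_n\to0$.*

**Lemma 6.** *Every $\varrho$-strictly pseudononspreading mapping $W:X\to H$ has a $\varrho$-strictly pseudononspreading extension to $H$.*

*Proof.* By Zorn's lemma it suffices to add one point $y$. We need a vector $v=y-Wy$ such that, for all $x\in X$,
$$\psi_x(v):=2\langle x-y,Fx-v\rangle-(1-\varrho)\|Fx-v\|^2+2\langle Fx,v\rangle\ge0.$$
Each inequality defines a weakly compact set, so we may consider finitely many points $x_i$.

Take probability weights $\lambda_i$, and let bars denote weighted means. Put
$$\Delta=\sum_i\lambda_i\bigl(2\langle x_i-\bar x,Fx_i-\bar F\rangle-(1-\varrho)\|Fx_i-\bar F\|^2\bigr).$$
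Averaging (7) over both points gives $\Delta+\|\bar F\|^2\ge0$. Hence $\sum\lambda_i\psi_{x_i}(\bar F)=\Delta+2\|\bar F\|^2\ge0$. The functions $\psi_{x_i}$ are concave, so the minimax theorem on the convex hull of the $Fx_i$ gives the required $v$. ∎

For an admissible problem, write
$$Z(x)=\sqrt\gamma\,(I-V)Ax,\qquad G(x)=\sqrt\gamma\,A^*Z(x),\qquad F(x)=(I-U)(x-G(x)).$$
Then $x-Tx=F(x)+G(x)$. The *residual*
$$r(x)=\bigl(\|F(x)\|^2+\|Z(x)\|^2\bigr)^{1/2}$$
vanishes exactly on $\Gamma$.

For an arbitrary triple $\xi=(x,F,Z)\in H_1\times H_1\times H_2$, put $G=\sqrt\gamma A^*Z$ and $h=F+G$. Then $\|G\|^2\le g\|Z\|^2$. Define the quadratic forms
$$P(\xi)=2\langle x,G\rangle-(1-\varrho_2)\|Z\|^2,\qquad Q(\xi)=2\langle x-G,F\rangle-(1-\varrho_1)\|F\|^2.$$
Substituting $F=h-G$ gives
$$\begin{aligned}(sP+Q)(\xi)={}&2\langle x,h+(s-1)G\rangle-(1-\varrho_1)\|h\|^2-2\varrho_1\langle h,G\rangle\\&+(1+\varrho_1)\|G\|^2-s(1-\varrho_2)\|Z\|^2.\end{aligned}\tag{8}$$
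With $\xi(x)=(x,F(x),Z(x))$, inequality (7) for $V$ and for $U$ yields
$$P(\xi(x)-\xi(y))\ge-2\langle Z(x),Z(y)\rangle,\qquad Q(\xi(x)-\xi(y))\ge-2\langle F(x),F(y)\rangle.\tag{9}$$

Let $\nu$ be a finitely supported probability measure on $H_1$, and let $\bar\xi=(\bar x,\bar F,\bar Z)$ be the mean of $\xi(x)$. Put
$$P_\nu=\int P(\xi(x)-\bar\xi)\,d\nu,\qquad Q_\nu=\int Q(\xi(x)-\bar\xi)\,d\nu,\qquad \xi^y=(\bar x-y,\bar F,\bar Z).$$
Averaging (9) over both variables gives
$$P_\nu\ge-\|\bar Z\|^2,\qquad Q_\nu\ge-\|\bar F\|^2.\tag{10}$$
Averaging over $x$ only gives, for $s\ge0$ and $y\in H_1$,
$$(sP+Q)\bigl(\xi^y-(0,F(y),Z(y))\bigr)+sP_\nu+Q_\nu\ge-2(s+1)\,r(y)\|\xi^y\|.\tag{11}$$

**Lemma 7.** *For an admissible problem the following hold.*

(i) *The set $\Gamma$ is closed and convex. If $x_n\rightharpoonup x$ and $r(x_n)\to0$, then $x\in\Gamma$.*

(ii) *If $M\ge0$ and $P_\nu+Q_\nu\le M$, then $r(y)^2\le C(\|\xi^y\|^2+M)$ for every $y$. In particular,*
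$$r(y)\le C\bigl(\|x-y\|+r(x)\bigr)\qquad(x,y\in H_1).\tag{12}$$

*Proof.* (i) A point $p$ belongs to $\Gamma$ exactly when $P$ and $Q$ are nonnegative at $\xi(x)-(p,0,0)$ for every $x$. Necessity is (9), and sufficiency follows by taking $x=p$. These conditions are affine in $p$. For the second assertion, pass to the limit in (9) for the pair $x_n,x$. This gives first $Z(x)=0$ and then $F(x)=0$.

(ii) Take $s=1+g/g_0$. Since $sg_0>g$, we have
$$(sP+Q)(0,F,Z)\le-c(\|F\|^2+\|Z\|^2).$$
By (10), $sP_\nu+Q_\nu\le sM+(s-1)\|\bar F\|^2$. Expanding (11) therefore gives
$$c\,r(y)^2\le Cr(y)\|\xi^y\|+C\|\xi^y\|^2+sM.$$
This proves the claim. The choice $\nu=\delta_x$ gives (12). ∎

## 3. Main Results

We first treat $g<g_*$. By (5) and the inequality $g_*\le g_1$, we can fix $s_0$ with
$$\max\{1,g/g_0\}<s_0<2-\varrho_2-g(1+\varrho_1).\tag{13}$$
For $1\le s\le s_0$, set
$$\Phi_s(\xi)=(sP+Q)(\xi)+(s_0-s)\|Z\|^2.$$
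Two lemmas prepare the convergence theorem.

**Lemma 8.** *Let $g<g_*$. There are $0=\tau_0<\dots<\tau_J$, numbers $s_0\ge s_1\ge\dots\ge s_J\ge1$, and $K>0$, depending only on $\varrho_1,\varrho_2,g$, such that all triples $\xi$ satisfy*
$$\Phi_{s_j}(\xi)\le K\langle x+\tau_jh,\ x+\tau_{j+1}h\rangle-c\|\xi\|^2\qquad(0\le j<J),\tag{14}$$
$$\Phi_1(\xi)\le2\langle x+\tau_Jh,h\rangle-c(\|F\|^2+\|Z\|^2).\tag{15}$$

*Proof.* Put $b=(2-\varrho_2)/g$ and $D(s)=bs-s_0/g-1-\varrho_1$. From (13),
$$D(1)>0,\qquad b>2,\qquad (1-\varrho_1)D(s_0)>\varrho_1^2.$$
Let $\zeta=\sqrt g\,\|Z\|$, so that $\|G\|\le\zeta$. For $\tau\ge0$, (8) gives
$$\Phi_s(-\tau h,F,Z)\le-(2\tau+1-\varrho_1)\|h\|^2+2\bigl(\varrho_1+\tau(s-1)\bigr)\|h\|\zeta-D(s)\zeta^2.$$
The right side is negative definite in $(\|h\|,\zeta)$ provided that
$$\bigl(\varrho_1+\tau(s-1)\bigr)^2<(2\tau+1-\varrho_1)D(s).\tag{16}$$
Choose $\tau_*>0$ so large that (16) holds for $s=1$ and $\tau=\tau_*$. Then (8) gives (15) with $\tau_J=\tau_*$.

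Next, let $s(\tau)=1+\min\{s_0-1,1/\tau\}$, with $s(0)=s_0$. This function is continuous and nonincreasing. We check (16) for $s=s(\tau)$, using $D(s)>2(s-1)$.

- If $u=\tau(s_0-1)\le1$, the left side is at most $\varrho_1^2+3u$, and the right side exceeds $\varrho_1^2+4u$.
- Otherwise $\tau(s-1)=1$. The left side is less than $4$, and the right side exceeds $4$.

By compactness,
$$\Phi_{s(\tau)}(-\tau h,F,Z)\le-c(\|F\|^2+\|Z\|^2)\qquad(0\le\tau\le\tau_*).$$
The variable $x$ enters (8) linearly, so Young's inequality yields
$$\Phi_{s(\tau)}(\xi)\le K\|x+\tau h\|^2-c\|\xi\|^2.$$
Replacing one factor $x+\tau h$ by $x+\tau'h$ changes the right side by at most $C|\tau'-\tau|\|\xi\|^2$. Hence (14) holds for a sufficiently fine partition of $[0,\tau_*]$, with $s_j=s(\tau_j)$. ∎

For a measure $\nu$ as above, define
$$\Psi_s(\nu)=sP_\nu+Q_\nu-(s_0-s)\|\bar Z\|^2\qquad(1\le s\le s_0).$$
This quantity has three properties. First, by (10), it is nondecreasing in $s$. Second, since $\Phi_s(\xi^y)+\Psi_s(\nu)=(sP+Q)(\xi^y)+sP_\nu+Q_\nu$, inequality (11) gives
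$$\Phi_s(\xi^y)+\Psi_s(\nu)\ge-Cr(y)\bigl(\|\xi^y\|+r(y)\bigr).\tag{17}$$
Third, if $\nu=N^{-1}\sum_k\nu_k$ and $\nu_k$ has mean triple $\xi_k$, decomposition of variance gives
$$\Psi_s(\nu)=\frac1N\sum_k\Psi_s(\nu_k)+\frac1N\sum_k\Phi_s(\xi_k-\bar\xi).\tag{18}$$

Algorithm 2 defines measures $\nu_y^0=\delta_y$ and $\nu_y^{j+1}=N_{j+1}^{-1}\sum_k\nu_{y_k}^j$. Under $\nu_y^j$ we have $\bar x=X_jy$ and $\bar h=h_jy$.

**Lemma 9.** *Let $g<g_*$, $0\le j\le J$, and $\varepsilon>0$. The parameters $t_1,N_1,\dots,t_j,N_j$ can be chosen, depending only on $\varepsilon,\varrho_1,\varrho_2,g$, so that for every admissible problem and every $y$,*
$$\|X_jy+\tau_jh_jy-y\|\le\varepsilon\,r(y),\qquad \Psi_{s_j}(\nu_y^j)\le\varepsilon\,r(y)^2.\tag{19}$$

*Proof.* Both left sides vanish for $j=0$. Suppose that level $j$ has accuracy $\varepsilon'$, to be chosen below. Write $s=s_j$, $t=t_{j+1}$, and $N=N_{j+1}$.

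If $r(y)=0$, all the measures equal $\delta_y$ and there is nothing to prove. Otherwise, translate and rescale so that $y=0$ and $r(y)=1$. Let $\xi_k$ be the mean triple of $\nu_{y_k}^j$, and put
$$z_k=X_jy_k+\tau_jh_jy_k,\qquad z_k'=X_jy_k+\tau_{j+1}h_jy_k.$$
Then $\|z_k\|+\|z_k'\|\le C\|\xi_k\|$ and $y_{k+1}=y_k-tz_k'$. The constants below do not depend on $\varepsilon',t,N$ once $\varepsilon'$ and $t$ are small.

*Step 1: boundedness.* By (12), $r(y_k)\le C(1+\|y_k\|)$. For small $\varepsilon'$, the first part of (19) then gives $\|y_k\|\le C(1+\|\xi_k\|)$. Consequently,
$$\|z_k-y_k\|\le C\varepsilon'(1+\|\xi_k\|),\qquad\Psi_s(\nu_{y_k}^j)\le C\varepsilon'(1+\|\xi_k\|)^2.\tag{20}$$
Combine (14) with (17), the latter taken at the base point $0$. This gives
$$K\langle z_k,z_k'\rangle\ge c\|\xi_k\|^2-C(1+\|\xi_k\|)-C\varepsilon'(1+\|\xi_k\|)^2.$$
For small $\varepsilon'$, (20) now implies
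$$\langle y_k,z_k'\rangle\ge c\|\xi_k\|^2-C.$$
It follows that $\|\xi_k\|\le C(1+\|y_k\|)$. For small $t$ it also follows that
$$\|y_{k+1}\|^2\le\|y_k\|^2-ct\|\xi_k\|^2+Ct\le(1-ct)\|y_k\|^2+Ct.$$
Since $y_0=0$, we obtain $\|y_k\|+\|\xi_k\|\le C$ for all $k$.

*Step 2: averaging.* Telescoping gives
$$\frac1N\sum_{k<N}z_k'=-\frac{y_N}{tN},\qquad
\frac1N\sum_{k<N}\langle y_k,z_k'\rangle=-\frac{\|y_N\|^2}{2tN}+\frac t{2N}\sum_{k<N}\|z_k'\|^2\le Ct.$$
The first identity bounds the first expression in (19), at level $j+1$, by $C/(tN)$. For the second, apply (14) to $\xi_k-\bar\xi$ in (18) and use (20):
$$\Psi_s(\nu_y^{j+1})\le C\varepsilon'+K\Bigl(\frac1N\sum_k\langle z_k,z_k'\rangle-\langle\bar z,\bar z'\rangle\Bigr)\le C\Bigl(\varepsilon'+t+\frac1{tN}\Bigr).$$
Finally, $\Psi_{s_{j+1}}\le\Psi_s$. Taking $\varepsilon'$ and $t$ small, and then $N$ large, completes the induction. ∎

We can now prove convergence below $g_*$.

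**Theorem 10.** *Let $g<g_*$. The parameters $J,\tau_j,t_j,N_j,\theta$ of Algorithm 2 can be chosen, depending only on $\varrho_1,\varrho_2,g$, so that every admissible problem has the following properties.*

(i) *For $y\in H_1$ and $p\in\Gamma$,*
$$\|\widetilde Ty-p\|^2\le\|y-p\|^2-c\bigl(r(y)^2+\|y-\widetilde Ty\|^2\bigr).\tag{21}$$
*In particular, $\min_{0\le n<N}r(\widetilde T^nx_0)\le C\operatorname{dist}(x_0,\Gamma)/\sqrt N$.*

(ii) *Let $f,B$ be as in Algorithm 1, with $\sigma\beta<\mu\eta$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\omega_n\le1$, and $\inf\omega_n>0$. Then Algorithm 2 converges strongly to the unique $x^*\in\Gamma$ satisfying*
$$\langle(\mu B-\sigma f)x^*,p-x^*\rangle\ge0\qquad(p\in\Gamma).\tag{22}$$

*Proof.* (i) Use Lemma 9 with $j=J$ and a small $\varepsilon$. Let $\nu=\nu_y^J$ and $\ell^2=\|\bar F\|^2+\|\bar Z\|^2$, so that $\|\bar h\|\le2\ell$. Since $\Psi_1(\nu)\le\varepsilon r(y)^2$, we have
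$$P_\nu+Q_\nu\le C\ell^2+\varepsilon r(y)^2,\qquad\|\bar x-y\|\le C\ell+\varepsilon r(y).$$
For small $\varepsilon$, Lemma 7(ii) gives $r(y)\le C\ell$.

As $r(p)=0$, inequality (17) at $p$ gives $\Phi_1(\xi^p)\ge-\varepsilon r(y)^2$. Together with (15) and (19), this yields
$$2\langle y-p,\bar h\rangle\ge c\ell^2-\varepsilon r(y)^2-2\varepsilon r(y)\|\bar h\|\ge\tfrac c2\ell^2,$$
after decreasing $\varepsilon$ once more. For a small fixed $\theta$, expansion of $\|y-\theta\bar h-p\|^2$ proves (21). Summing (21) along the iterates gives the rate.

(ii) Here constants may also depend on the data in (ii). The operator $M=\mu B-\sigma f$ is Lipschitzian and strongly monotone with modulus $\chi=\mu\eta-\sigma\beta$. By Lemma 7(i), (22) has a unique solution. Put
$$u_n=(1-\omega_n)x_n+\omega_n\widetilde Tx_n,\qquad d_n=\|x_n-x^*\|,\qquad R_n^2=r(x_n)^2+\|u_n-x_n\|^2.$$
By (21) and convexity, $\|u_n-x^*\|^2\le d_n^2-cR_n^2$. Moreover, $x_{n+1}=u_n-\alpha_nq_n$ with $\|q_n-Mx_n\|\le CR_n$ and $\|q_n\|\le C(1+d_n)$. Expanding and applying Young's inequality, we get
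$$d_{n+1}^2\le(1-2\chi\alpha_n)d_n^2-cR_n^2-2\alpha_n\langle Mx^*,x_n-x^*\rangle+C\alpha_n^2(1+d_n^2).$$
For large $n$ the right side is at most $(1-\chi\alpha_n)d_n^2+C\alp_n$, where $\alp_n=\alpha_n$, so $\{x_n\}$ is bounded. Therefore
$$d_{n+1}^2\le(1-2\chi\alpha_n)d_n^2+\alpha_n\delta_n,\qquad\delta_n=-cR_n^2/\alpha_n-2\langle Mx^*,x_n-x^*\rangle+O(\alpha_n).$$

Suppose that $\delta_n$ stays above a positive number along a subsequence. Then $R_n\to0$ along it, so its weak cluster points lie in $\Gamma$ by Lemma 7(i). By (22), $\limsup\delta_n\le0$ along that subsequence, a contradiction. Lemma 5 now gives $d_n\to0$. ∎

We turn to the lower bound. Take $H_1=H_2$, $A=I$, and $\gamma=g$. Then $G=g(I-V)$ and $r(x)\ge\|G(x)\|$. The construction lets $V$ move each query in a direction $v$ and lets $U$ undo this movement, so that $T$ never reveals $v$.

Put
$$a=\frac{1-\varrho_2}g,\qquad b=a+\frac1g>1,\qquad\kappa=\frac{\varrho_1}{1-\varrho_1}.$$
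We need $w,R>0$ with
$$w^2\ge1-\varrho_2,\qquad a(1+w^2)\le2Rw\le\frac1{1-\varrho_1}+(1+\varrho_1)w^2.\tag{23}$$
For $w^2=1-\varrho_2$, such an $R$ exists exactly when $g\ge g_*$. If $g>g_*$, we increase $w$ slightly and choose $R$ so that all three inequalities are strict.

**Lemma 11.** *Assume (23). Fix a unit vector $v$ and put $p=-Rv$. To a pair $(x,e)$, with $\|e\|=1$ and $x,e,v$ mutually orthogonal, assign*
$$G=\frac xb+e+wv,\qquad u=x-G,\qquad F=u-\kappa e.\tag{24}$$
*For any two such pairs with $\langle e,e'\rangle\ge0$, the following quantities are nonnegative:*
$$\begin{aligned}
E_1&=2\langle x-x',G-G'\rangle-a\|G-G'\|^2+\tfrac2g\langle G,G'\rangle,\\
E_2&=2\langle u-u',F-F'\rangle-(1-\varrho_1)\|F-F'\|^2+2\langle F,F'\rangle,\\
E_3&=2\langle x-p,G\rangle-a\|G\|^2,\\
E_4&=2\langle u-p,F\rangle-(1-\varrho_1)\|F\|^2.
\end{aligned}$$
*If (23) is strict, then $E_1,E_2\ge c(1+\|x\|^2+\|x'\|^2)$ and $E_3,E_4\ge c(1+\|x\|^2)$.*

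*Proof.* Put $y=(1-1/b)x$. Then $u=y-e-wv$ and $F=y-e/(1-\varrho_1)-wv$.

The products $\langle x,e'\rangle$ and $\langle x',e\rangle$ need not vanish, but their coefficients do. In $E_1$ the coefficient is $-2+2a/b+2/(gb)=0$. In $E_2$, the first two terms contribute $2/(1-\varrho_1)$ to the coefficient of $\langle y,e'\rangle$, and the last term contributes its negative. The remaining terms are
$$\begin{aligned}
E_1&=\frac{\|x-x'\|^2}b+\frac{\|x\|^2+\|x'\|^2}{gb^2}+2b\langle e,e'\rangle+\frac2g(w^2-1+\varrho_2),\\
E_2&=\varrho_1\|y-y'\|^2+\|y\|^2+\|y'\|^2+\frac{\|e-e'\|^2}{1-\varrho_1}+\frac{2\langle e,e'\rangle}{(1-\varrho_1)^2}+2w^2,\\
E_3&=\frac{2b-a}{b^2}\|x\|^2+2Rw-a(1+w^2),\\
E_4&=(1+\varrho_1)\|y\|^2+\frac1{1-\varrho_1}+(1+\varrho_1)w^2-2Rw.
\end{aligned}$$
Both assertions follow from (23). ∎

The inequalities $E_i\ge0$ are exactly the instances of (7) for the assignments
$$Vx=x-G/g,\qquad Uu=\kappa e,\qquad Vp=Up=p.\tag{25}$$
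Whenever these assignments are single valued, Lemma 6 extends them to an admissible problem. For that problem, $p\in\Gamma$ and $Tx=\kappa e$.

**Theorem 12.** *Let $g_*\le g\le1$. There is $R=R(\varrho_1,\varrho_2,g)$ for which the following hold. Each problem mentioned is admissible, has $A=I$ and $\gamma=g$, and has a solution of norm $R$.*

(i) *For every deterministic $T$-method on a space of dimension greater than $2N$, there is a problem on which the first $N$ queries all satisfy $r(x_k)\ge1$. For every deterministic span method on an infinite-dimensional space, there is a problem on which all queries do so.*

(ii) *If $g>g_*$, there are $m$ and $c>0$, depending only on $\varrho_1,\varrho_2,g$, with the following property. For every $d>m$, every $N$, and every randomized $T$-method on $\mathbb R^d$, some problem satisfies*
$$\Pr\Bigl(\min_{k\le N}r(x_k)<1\Bigr)\le2N\exp\bigl(-c(d-m)\bigr).$$

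By (12), a point with $r(x)\ge1$ is at distance at least $1/C$ from $\Gamma$.

*Proof.* (i) When a new query $x_k$ arrives, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k$ and to all earlier $e_j$. Answer $\kappa e_k$. For a repeated query, repeat the earlier answer. After $N$ queries, choose a unit vector $v$ orthogonal to all the $x_k$ and $e_k$.

Define the data by (24). For distinct queries with first occurrences $j<k$, we have $\langle u_k,e_k\rangle=-1$ and $\langle u_j,e_k\rangle=0$. Also, $p$ differs from every $x_k$ and $u_k$. Thus (25) is single valued, and Lemmas 11 and 6 give a problem consistent with all the answers. On it, $r(x_k)\ge\|G(x_k)\|\ge1$.

For a span method, choose $v$ first, orthogonal to the prescribed vectors, and also require $e_k\perp v$. Every query is then orthogonal to $v$, and the argument applies to the whole infinite run.

(ii) Take (23) strict. Let $\varepsilon\in(0,1)$ be small, as specified below, and put $m=\lceil\varepsilon^{-2}\rceil$. Write $\mathbb R^d=\mathbb R^m\oplus\mathbb R^{d-m}$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Let $j(x)$ be the least index minimizing $|\langle x,e_j\rangle|$, and put
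$$e(x)=e_{j(x)},\qquad T_0x=\kappa e(x).$$
Then $|\langle x,e(x)\rangle|\le\varepsilon\|x\|$. For a unit vector $v\in\mathbb R^{d-m}$, set
$$\Omega_v=\{x:|\langle x,v\rangle|\le\varepsilon\|x\|\}.$$

*Step 1: a problem with $T=T_0$ on $\Omega_v$.* For $1\le j\le m$, define
$$\pi_j(t)=\varepsilon\Bigl(\lfloor t/\varepsilon\rfloor+\frac{j-1+\{t/\varepsilon\}}m\Bigr),$$
where braces denote the fractional part. These functions are injective, have disjoint ranges, and satisfy $|\pi_j(t)-t|\le\varepsilon$.

For $x\in\Omega_v$, start from $(1-1/b)x-e(x)-wv$ and apply $\pi_{j(x)}$ to its $v$-coordinate. Call the result $u(x)$. This mapping is injective, because $u(x)$ determines first $j(x)$ and then $x$. Put $G=x-u(x)$ and $F=u(x)-\kappa e(x)$.

Let $x^\circ$ be the projection of $x$ onto $\{e(x),v\}^\perp$. The vectors $x,G,u,F$ differ by at most $C\varepsilon(1+\|x\|)$ from the data (24) for $(x^\circ,e(x))$. Hence $E_1,E_2$ change by at most $C\varepsilon(1+\|x\|^2+\|x'\|^2)$, and $E_3,E_4$ change by at most $C\varepsilon(1+\|x\|^2)$. By Lemma 11, all four remain positive for small $\varepsilon$. The unperturbed $G$ has squared norm $\|x^\circ\|^2/b^2+1+w^2$, so we may also require $\|G\|\ge1$.

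We have $p\notin\Omega_v$, and $E_4>0$ excludes $u(x)=p$. Thus (25) is single valued. Lemma 6 gives an admissible problem with $T=T_0$ and $r\ge1$ throughout $\Omega_v$.

*Step 2: hiding $v$.* Let the coordinates of $v$ be independent random signs divided by $\sqrt{d-m}$. For each fixed $x$, Hoeffding's inequality [15] gives
$$\Pr(x\notin\Omega_v)\le2\exp\bigl(-\varepsilon^2(d-m)/2\bigr).$$
Fix the random bits of the method and run it with the answers of $T_0$. Its queries do not depend on $v$. Except with probability $2N\exp(-\varepsilon^2(d-m)/2)$, the first $N$ of them lie in $\Omega_v$. In that case the method makes the same queries on the problem of Step 1, and each has residual at least $1$. Averaging over the random bits shows that one of the finitely many vectors $v$ gives the stated bound. ∎

## 4. Applications to Particular Operators and Step Sizes

We first apply the lower bound to Algorithm 1.

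**Corollary 13.** *Let $\varrho_1,\varrho_2\in(0,1/2)$ and $g_*<\gamma<1$. There is a finite-dimensional admissible problem with $A=I$ on which Algorithm 1, with $B=I$, $f=0$, and $x_0=0$, stays at a fixed positive distance from $\Gamma$ for all choices of $\alpha_n$ and $\omega_n$. Hence [5, Theorem 14] is false as stated.*

*Proof.* Use Step 1 of the preceding proof with $d=m+1$. The subspace $\mathbb R^m$ lies in $\Omega_v$ and is invariant under (3), so $r(x_n)\ge1$ for all $n$. The demiclosedness of $I-U$ and $I-V$ at zero, assumed in [5], follows by passing to the limit in (7). ∎

The proof in [5] breaks down at its inequality (24), which treats $U$ as quasi-nonexpansive.

Since nonspreading mappings correspond to $\varrho=0$, Theorems 10 and 12 also give the following.

**Corollary 14.** *Let $0<g\le1$. Deterministic $T$-methods can reach any prescribed positive residual on all admissible problems with $\operatorname{dist}(0,\Gamma)\le1$, within a number of queries independent of the dimension, exactly when $g<g_*$. This condition reads*

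(i) *$g<2(1-\varrho_1)/(2-\varrho_1^2)$ for $\varrho_2=0$;*

(ii) *$g<1-\varrho_2$ for $\varrho_1=0$;*

(iii) *$g<1$ for two nonspreading mappings.*

*Proof.* Each iterate $\widetilde T^n0$ is a query of the method in Theorem 10(i). For the converse, rescale Theorem 12(i). The three cases follow from (5). ∎

Finally, we locate the step size at which $T$ ceases to determine the solutions. Part (i) is a quantitative version of the argument in [6, Theorem 3.6(iii)].

**Proposition 15.** (i) *If $g<g_1$, every admissible problem satisfies*
$$r(x)^2\le C\|x-p\|\,\|x-Tx\|\qquad(x\in H_1,\ p\in\Gamma).\tag{26}$$
*In particular, $\operatorname{Fix}T=\Gamma$.*

(ii) *If $g_1\le g\le1$, there are two admissible problems on $\mathbb R$ with the same $A$, $\gamma$, and $T$, whose solution sets are $\{0\}$ and $\{1\}$.*

*Proof.* (i) By (9), $(P+Q)(\xi(x)-(p,0,0))\ge0$. Since $g(1+\varrho_1)<1-\varrho_2$, identity (8) gives
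$$c\|Z\|^2\le2\|h\|(\|x-p\|+\|G\|),\qquad h=x-Tx.$$
By (12), $\|G\|+\|h\|\le C\|x-p\|$. As $\|F\|\le\|h\|+\|Z\|$, we obtain (26).

(ii) Take $A=1$, $\gamma=g$, and $k=(1-\varrho_1)/(1+\varrho_1)$. Let $T$ be the piecewise linear function through
$$(-k,1),\quad(0,0),\quad(1,1),\quad(1+k,0)$$
that is constant on the two outer rays. Define
$$Sx=\begin{cases}x,&x\le0,\\-kTx,&x\ge0,\end{cases}\qquad
Ux=\begin{cases}Tx,&x\le0,\\x,&x\ge0,\end{cases}\qquad V=I-\frac{I-S}g.$$
Then $US=T$ and $\Gamma=\{0\}$.

Each of $I-U$ and $I-V$ is nondecreasing and does not change sign. Their Lipschitz constants are $1+1/k=2/(1-\varrho_1)$ and $(1+k)/g\le2/(1-\varrho_2)$, respectively. Hence (7) holds for both mappings.

Since $T(1-x)=1-Tx$, conjugating $U$ and $V$ by $x\mapsto1-x$ leaves $T$ unchanged and moves the solution to $1$. ∎

**Remark 16.** Let $g<g_1$, and suppose that $\Gamma$ meets the ball of radius $R$ about the origin of $\mathbb R^d$. For $0<\delta\le R$, minimize $\|x-Tx\|$ over a $\delta$-net of that ball with at most $(3R/\delta)^d$ points. By (12) and (26), the minimizer satisfies $r(x)^2\le CR\delta$. Thus, for $g_*<g<g_1$ and any sufficiently small fixed accuracy, the worst-case number of evaluations of $T$ is $e^{\Theta(d)}$.
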